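\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of a Corrected Limit Theorem for\\
Multivariate Frequency Band Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Frequency bands of a nonstationary signal can be estimated by
comparing its time-varying spectral matrix on the two sides of a candidate
frequency. The main theorem of Sundararajan and Bruce (2023) asserts that a
statistic built from local periodograms consistently estimates an $L_2$
discrepancy of this kind. That theorem is false as stated: for $p$-variate
standard Gaussian white noise the statistic converges to $p^2/(2\pi^2)$, and not
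to zero. The true limit is found here, and the intended conclusions are shown to
hold once a single frequency index in the statistic is shifted by one. Both
results come from one short proof, which replaces cumulant expansions by a
summation by parts and the independence of innovations in disjoint windows. The
hypotheses are weaker than the original ones and, unlike them, allow the
spectrum to jump at a band edge. Consistency of the estimated number of bands is
also proved, under stronger conditions on spacing and thresholds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Biomedical signals such as the electroencephalogram are commonly summarized by
their power in a few frequency bands, and it is desirable to let the data choose
the edges of these bands. For locally stationary series \citep{Dahlhaus1997}, a
natural band is a range of frequencies over which the spectrum changes through
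time in the same way. \citet{Bruce2020} estimate such bands for a univariate
series, and \citet{Bagchi2021} do so for functional series, both with multitaper
estimators. \citet{SB2023}, abbreviated SB below, treat multivariate series
through a discrepancy measure $D$ and a plug-in statistic $\widehat D$ computed
from unsmoothed local periodograms. Their main result, Theorem 2.1, states that
$\widehat D$ tends to zero away from the band edges and to $D$ at the edges. All
references to SB concern the arXiv version of January 2023; later versions have
not been consulted.

In the literature on integrated periodograms, it is well known that squaring a
periodogram creates a bias which does not vanish \citep{Taniguchi1980}.
\citet{Dette2011} and \citet{Sen2013} remove it by a factor $1/2$ when measuring
the nonstationarity of a univariate series. The work closest to the present one
is \citet{vanDelft2018}, who use inner products of periodograms at adjacent
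Fourier frequencies, and our correction is taken from there. These papers use
disjoint time blocks and spectra that are smooth away from frequency zero, so
their theorems do not cover sliding windows and jumps in frequency.

The analyses of SB and of \citet{vanDelft2018} rest on cumulants of products of
Fourier transforms. An older method, due to \citet{Bartlett1955}, approximates
the Fourier transform of a linear process by the transfer function times the
Fourier transform of the innovations. \citet{Chen1980} apply it to a nonlinear
functional of the periodogram of a stationary series; see \citet{Fay2008} for
the history. We follow this method, and bound the approximation error by
summation by parts in the manner of \citet{Dahlhaus1997}.

The aim of this work is a simple proof of the main theorem of SB. As printed, the
theorem is false, so what we prove is a corrected statement. First, $\widehat D$
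converges to $D+B$, where $B$ is an explicit term that is positive unless the
spectrum vanishes on the frequencies being compared. Second, a modified statistic
$\widetilde D$ has both properties claimed for $\widehat D$, with no additional
hypothesis or rate condition. We know of no earlier proof of these statements.
The proof views each statistic as an average of sample covariances over time, so
that $D$ and $B$ are the two terms in the law of total covariance. It needs
neither the sixteen-term expansion of the mean nor the cumulant calculation for
the variance found in SB, and it invokes no result from the papers cited above.

Section \ref{sec:method} gives the model and the theorems. Section
\ref{sec:examples} contains the counterexamples, and Section
\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Methodology}
\label{sec:method}

We first describe the model, then the two statistics and their limits, and last
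the search for partition points. Throughout, $e(x)=e^{2\pi ix}$, $\|\cdot\|$ is
the Euclidean or Frobenius norm, and
$\langle M_1,M_2\rangle=\tr(M_1M_2^*)$, which is real for Hermitian matrices.

\subsection{Model}
\label{sec:model}

Let $\varepsilon_t$, $t\in\mathbb Z$, be independent standard Gaussian vectors in
$\mathbb R^p$, and let
\[
X_{t,T}=\sum_{j\in\mathbb Z}\Phi_{t,T,j}\,\varepsilon_{t-j},\qquad
A_{t,T}(\omega)=\frac1{\sqrt{2\pi}}\sum_{j\in\mathbb Z}\Phi_{t,T,j}\,e(-j\omega),
\qquad 1\le t\le T,
\]
where the real $p\times p$ matrices $\Phi_{t,T,j}$ are square summable in $j$.
For other values of $t$ we adopt the usual convention $X_{t,T}=0$ and
$A_{t,T}=0$.

\begin{assumption}[Regular transfer function]
\label{as:regular}
There are a constant $L$ and a function
$A:[0,1]\times\mathbb R\to\mathbb C^{p\times p}$, of period $1$ in its second
argument, such that for all $u,v,\omega$ and $1\le t\le T$,
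\[
\|A(u,\omega)\|\le L,\quad
\|A(u,\omega)-A(v,\omega)\|\le L|u-v|,\quad
\|A_{t,T}(\omega)-A(t/T,\omega)\|\le L/T .
\]
Moreover, there is a set $S\subset\mathbb R$, finite modulo $1$, outside which
every $A(u,\cdot)$ is continuous.
\end{assumption}

In particular, $A$ is jointly continuous on $[0,1]\times(\mathbb R\setminus S)$.
Assumption 1 of SB implies Assumption \ref{as:regular} with $S=\emptyset$.
Indeed, it provides functions $\Phi(u,j)$ for which
\[
\sum_j\sup_t\|\Phi_{t,T,j}-\Phi(t/T,j)\|=O(1/T),\qquad
\sum_j\sup_u\big(\|\Phi(u,j)\|+\|\partial_u\Phi(u,j)\|\big)<\infty,
\]
and one takes $A(u,\omega)=(2\pi)^{-1/2}\sum_j\Phi(u,j)e(-j\omega)$.

The time-varying spectral matrix and its demeaned version are
\[
f(u,\omega)=A(u,\omega)A(u,\omega)^*,\qquad
g(u,\omega)=f(u,\omega)-\int_0^1f(v,\omega)\,dv .
\]

\begin{assumption}[Band structure]
\label{as:bands}
There are points $0=\omega_0<\omega_1<\dots<\omega_{K+1}=1/2$ such that
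$g(u,\omega)=g_j(u)$ whenever $\omega_{j-1}<\omega<\omega_j$. We call
$\omega_1,\dots,\omega_K$ the partition points.
\end{assumption}

The exceptional set $S$ matters. Under the assumptions of SB, $g$ is continuous
in $\omega$, which forces $g_1=\dots=g_{K+1}$. Assumption \ref{as:regular} allows
the bands to differ.

\subsection{Comparing time-varying behavior across frequencies}
\label{sec:limit}

Let the even window length $N$ and the integer $W$ depend on $T$ so that, as in
SB,
\begin{equation}\label{eq:rates}
N\to\infty,\qquad N/T\to0,\qquad W/N\to c\in(0,1/2).
\end{equation}
The discrepancy measure and the bias term are
\begin{align*}
D(\omega)&=\frac1c\int_0^1\int_0^c
 \|g(u,\omega-\lambda)-g(u,\omega+\lambda)\|^2\,d\lambda\,du,\\
B(\omega)&=\frac1c\int_0^1\int_{-c}^c
 \big(\tr f(u,\omega+\lambda)\big)^2\,d\lambda\,du .
\end{align*}
The limit printed in SB has $2\pi c$ in place of $c$. It is $D$ with frequency
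measured in radians, whereas their definitions and ours use cycles. The
counterexamples in Section \ref{sec:examples} apply to either reading.

Define the local Fourier transform and the local periodogram by
\[
J_t(\theta)=\frac1{\sqrt{2\pi N}}\sum_{s=0}^{N-1}X_{t-N/2+1+s,T}\,e(-s\theta),
\qquad I_t(\theta)=J_t(\theta)J_t(\theta)^* .
\]
Put $\widehat g_t(\theta)=I_t(\theta)-T^{-1}\sum_{r=1}^TI_r(\theta)$ and
$\Delta_{t,k}(\omega)=\widehat g_t(\omega-k/N)-\widehat g_t(\omega+k/N)$. The
statistic of SB and its modification are
\begin{align*}
\widehat D(\omega)&=\frac1{TW}\sum_{t=1}^T\sum_{k=1}^W
 \langle\Delta_{t,k}(\omega),\Delta_{t,k}(\omega)\rangle,\\
\widetilde D(\omega)&=\frac1{TW}\sum_{t=1}^T\sum_{k=1}^W
 \langle\Delta_{t,k}(\omega),\Delta_{t,k-1}(\omega)\rangle .
\end{align*}
The candidate frequencies form the grid $C_N=\{W/N,(W+1)/N,\dots,1/2-W/N\}$, and
$C_{N,2}$ consists of the candidates at distance at least $W/N$ from every
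partition point.

\begin{assumption}[Spacing]
\label{as:spacing}
The partition points lie in $(c,1/2-c)$ and are at least $c$ apart.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:regular} and \eqref{eq:rates} hold. For every
deterministic sequence $\nu_T\to\omega\in(0,1/2)$,
\begin{equation}\label{eq:main}
\widehat D(\nu_T)\longrightarrow D(\omega)+B(\omega),\qquad
\widetilde D(\nu_T)\longrightarrow D(\omega).
\end{equation}
If Assumptions \ref{as:bands} and \ref{as:spacing} also hold, then
\begin{itemize}
\item[(a)] $\widetilde D(\nu_T)\to0$ for every deterministic sequence
$\nu_T\in C_{N,2}$;
\item[(b)] for $j=1,\dots,K$,
\[
\widetilde D(\omega_j)\longrightarrow D(\omega_j)
=d_j:=\int_0^1\|g_{j+1}(u)-g_j(u)\|^2\,du .
\]
\end{itemize}
All limits hold in $L^1$, and hence in probability.
\end{theorem}

The proof is in the Appendix. Theorem 2.1 of SB claims (a) and (b), in
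probability, for $\widehat D$. By \eqref{eq:main}, $\widehat D(\omega)$ is
consistent for $D(\omega)$ if and only if $f$ vanishes almost everywhere on
$[0,1]\times[\omega-c,\omega+c]$. The term $B$ is lost in their calculation at
the quantity called $E_{4,T}$, which pairs Fourier transforms at two different
frequencies. For $p=1$ they approximate $E[I_t(\alpha)I_t(\beta)]$ by
$2f(t/T,\alpha)f(t/T,\beta)$ at both equal and distinct frequencies, whereas the
factor $2$ belongs only to equal frequencies.

\subsection{Counting and locating partition points}
\label{sec:count}

SB estimate the partition points by a search of the type used for change points
in time by \citet{Preuss2015}. With $\widetilde D$ as the statistic and
thresholds $\eta_{T,\omega}$, it starts from the candidates $C_N$ and runs as
follows.
\begin{itemize}
\item[Step 1.] Choose a remaining candidate $\omega^*$ at which $\widetilde D$ is
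largest. Stop if none remains or if
$\widetilde D(\omega^*)\le\eta_{T,\omega^*}$.
\item[Step 2.] Record $\omega^*$, delete all candidates within distance $W/N$ of
it, and return to Step 1.
\end{itemize}
Let $\widehat K$ be the number of recorded points.

\begin{theorem}\label{thm:count}
Let Assumption \ref{as:regular} and \eqref{eq:rates} hold with $c<1/4$. Then
\begin{equation}\label{eq:uniform}
E\max_{\omega\in C_N}|\widetilde D(\omega)-D(\omega)|\longrightarrow0 .
\end{equation}
Suppose further that Assumptions \ref{as:bands} and \ref{as:spacing} hold, that
the partition points are at least $2c$ apart, that every $d_j$ is positive, and
that all thresholds lie in a fixed compact subset of $(0,\min_jd_j)$, where the
minimum is $\infty$ if $K=0$. Then $P(\widehat K\ne K)\to0$, and the ordered
recorded points converge in probability to $\omega_1,\dots,\omega_K$.
\end{theorem}

This is the counterpart of Theorem 2.2 of SB. Its conditions on spacing and
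thresholds are stronger than theirs. The last example below shows that spacing
$c$ is not enough.

\section{Examples}
\label{sec:examples}

Three models illustrate the theorems. In the last two, $p=1$, the function $f$ is
extended evenly and periodically in $\omega$, $A=\sqrt f$, and
$A_{t,T}=A(t/T,\cdot)$.

\begin{enumerate}
\item \textbf{White noise.} Let $X_{t,T}=\varepsilon_t$ and $c<1/4$. All
assumptions of SB hold with $K=0$. Here $g=0$ and $\tr f=p/(2\pi)$, so
\eqref{eq:main} gives
\[
\widehat D(\nu_T)\longrightarrow\frac{p^2}{2\pi^2}
\qquad\text{for every sequence }\nu_T\in C_N .
\]
This contradicts part (a) of their theorem. The constant is easy to check when
$p=1$: on a full window, the values of $2\pi I_t$ at distinct Fourier frequencies
in $(0,1/2)$ are independent standard exponentials, and the difference of two
such variables has mean square $2$. Taking instead $K=1$, $\omega_1=1/4$ and
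$g_1=g_2=0$ contradicts part (b). If adjacent bands are required to differ, then
their part (b) is vacuous, by Section \ref{sec:model}.

\item \textbf{Two bands.} Let $f(u,\omega)=1+u$ for $0\le\omega<1/4$ and
$f(u,\omega)=1$ for $1/4\le\omega\le1/2$, and let $c<1/4$. Then $D(1/4)=1/12$ and
$B(1/4)=10/3$. Thus $\widetilde D(1/4)\to1/12$, while
$\widehat D(1/4)\to41/12$. Part (b) fails for $\widehat D$ at a true jump as
well.

\item \textbf{Three bands with close edges.} Let $c=0.1$, $\omega_1=0.2$,
$\omega_2=0.3$, and $f=1+(j-2)(u-1/2)$ on band $j$. Then $d_1=d_2=1/12$, and
\[
12\,D(1/4+cx)=
\begin{cases}2-2|x|,&|x|\le1/2,\\ 3/2-|x|,&1/2\le|x|\le3/2.\end{cases}
\]
By \eqref{eq:uniform}, the search first records a point near $1/4$. The deletion
leaves two intervals, on each of which the maximum of $\widetilde D$ tends to
$1/24$. With a constant threshold $\eta$, therefore, $\widehat K\to3$ in
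probability if $0<\eta<1/24$, and $\widehat K\to1$ if $1/24<\eta<1/12$, although
$K=2$.
\end{enumerate}

\section{Concluding remarks}
\label{sec:conclusion}

A local periodogram varies over time because the spectrum changes and because the
periodogram is noisy. The statistic $\widehat D$ measures both effects. The noise
at adjacent Fourier frequencies is asymptotically independent, so
$\widetilde D$ retains only the first. Nothing is proved here for or against the
bootstrap test of SB or their empirical findings. Their resampled statistics
contain periodogram noise too, and the calibration of that test is a separate
question.

\appendix
\section{Proofs}
\label{sec:proofs}

Assumption \ref{as:regular} and \eqref{eq:rates} are in force, $T$ is large enough
that $2W<N\le T$, and $C$ denotes constants independent of $t$, $T$ and the
frequency. Sums over $t$ run from $1$ to $T$. Put
\[
\xi_t(\theta)=\frac1{\sqrt N}\sum_{s=0}^{N-1}\varepsilon_{t-N/2+1+s}\,e(-s\theta),
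\qquad J_t^\circ(\theta)=A(t/T,\theta)\,\xi_t(\theta).
\]

\begin{lemma}\label{lem:approx}
For each $r\ge1$, the $r$th moments of $\|J_t(\theta)\|$ and
$\|J_t^\circ(\theta)\|$ are bounded uniformly in $t$, $T$ and $\theta$. If
$\theta_T\to\theta\notin S$, then
$T^{-1}\sum_tE\|J_t(\theta_T)-J_t^\circ(\theta_T)\|^r\to0$.
\end{lemma}

\begin{proof}
Parseval's identity gives
$E\|\sum_nM_n\varepsilon_n\|^2=\int_0^1\|\sum_nM_ne(nx)\|^2dx$ for square summable
matrices $M_n$. Under this isometry $X_{n,T}$ corresponds to
$\sqrt{2\pi}A_{n,T}(x)e(nx)$. Hence, with
$b_s(y)=A_{t-N/2+1+s,T}(\theta+y)-A(t/T,\theta)$,
\[
E\|J_t(\theta)-J_t^\circ(\theta)\|^2
=\frac1N\int_{-1/2}^{1/2}\Big\|\sum_{s=0}^{N-1}b_s(y)e(sy)\Big\|^2dy .
\]
For $|y|\le1/2$, the partial sums of $\sum_{s=0}^{N-1}e(sy)$ have modulus at most
$\min(N,1/|y|)$. Summing by parts and substituting $y=z/N$, we obtain
\begin{equation}\label{eq:abel}
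E\|J_t(\theta)-J_t^\circ(\theta)\|^2\le\int_{\mathbb R}\min(1,z^{-2})V(z/N)^2dz,
\quad V=\|b_{N-1}\|+\sum_{s=0}^{N-2}\|b_{s+1}-b_s\|.
\end{equation}
Each increment in $V$ is at most $3L/T$, except at an end of the sample, where it
is at most $2L$. So $V\le10L$ always. For all but at most $N=o(T)$ values of $t$
the window lies inside the sample, and then
\[
V(z/N)\le4LN/T+\sup_u\|A(u,\theta+z/N)-A(u,\theta)\| .
\]
This bound does not involve $t$. With $\theta_T$ in place of $\theta$ it tends to
zero for each $z$, by the joint continuity of $A$. Dominated convergence shows
that the left side of \eqref{eq:abel} then tends to zero uniformly over these
$t$. Finally, $E\|J_t^\circ(\theta)\|^2\le L^2$, and every centered Gaussian
vector $G$ in $\mathbb C^p$ satisfies $E\|G\|^r\le C(E\|G\|^2)^{r/2}$. Both claims
follow.
\end{proof}

Below, $U$ is uniform on $[0,1]$, and the letter $Z$ denotes standard complex
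Gaussian vectors ($EZZ^*=\mathrm{Id}$, $EZZ^\top=0$), independent of one another
and of $U$.

\begin{lemma}\label{lem:lln}
Let $\theta_{a,T}\to\theta_a\notin S$ for $a=1,\dots,m$. Suppose that
$\theta_a+\theta_b\notin\mathbb Z$ for all $a,b$, and that
$\theta_{a,T}-\theta_{b,T}\in(N^{-1}\mathbb Z)\setminus\mathbb Z$ for $a\ne b$ and
large $T$. Write $\mathbf J_t=(J_t(\theta_{a,T}))_{a\le m}$. Then, for every
polynomial $\varphi$ in the real and imaginary parts of the coordinates,
\[
\frac1T\sum_t\varphi(\mathbf J_t)\longrightarrow
E\,\varphi\big(A(U,\theta_1)Z_1,\dots,A(U,\theta_m)Z_m\big)\quad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
Define $\mathbf J_t^\circ$ in the same way from $J_t^\circ$. Since
$|\varphi(x)-\varphi(y)|\le C\|x-y\|(1+\|x\|+\|y\|)^{\deg\varphi}$, the
Cauchy--Schwarz inequality and Lemma \ref{lem:approx} give
\begin{equation}\label{eq:replace}
\frac1T\sum_tE|\varphi(\mathbf J_t)-\varphi(\mathbf J_t^\circ)|^2
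\longrightarrow0 .
\end{equation}
It therefore suffices to treat $T^{-1}\sum_t\varphi(\mathbf J_t^\circ)$. Its
terms have bounded variances, and two terms at least $N$ apart are independent,
because they involve disjoint sets of innovations. So its variance is $O(N/T)$.

Its mean is $\int_0^1E\varphi(\mathbf J^\circ_{\lceil uT\rceil})\,du$. We have
\begin{equation}\label{eq:cov}
E\,\xi_t(\alpha)\xi_t(\beta)^*=\kappa(\alpha-\beta)\,\mathrm{Id},\qquad
E\,\xi_t(\alpha)\xi_t(\beta)^\top=\kappa(\alpha+\beta)\,\mathrm{Id},
\end{equation}
where $\kappa(y)=N^{-1}\sum_{s=0}^{N-1}e(-sy)$. The hypotheses give
$\kappa(\theta_{a,T}-\theta_{b,T})=0$ for $a\ne b$, and
$\kappa(\theta_{a,T}+\theta_{b,T})\to0$ for all $a,b$. Thus for each $u\in(0,1]$
the real covariance matrix of the centered Gaussian vector
$\mathbf J^\circ_{\lceil uT\rceil}$ converges to that of
$(A(u,\theta_a)Z_a)_{a\le m}$, and so all its moments converge. Bounded
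convergence in $u$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take $h=0$ for $\widehat D$ and $h=1$ for $\widetilde D$, and let
$Y_{t,k}=I_t(\nu_T-k/N)-I_t(\nu_T+k/N)$. The statistic at $\nu_T$ equals
$\int_0^1Q_T(x)\,dx$, where, with $k=\lceil xW\rceil$,
\[
Q_T(x)=\frac1T\sum_t\langle Y_{t,k},Y_{t,k-h}\rangle
-\Big\langle\frac1T\sum_tY_{t,k},\ \frac1T\sum_tY_{t,k-h}\Big\rangle .
\]
Fix $x\in(0,1)$. For large $T$ we have $2\le k<N/2$, so the four frequencies
$\nu_T\pm k/N$ and $\nu_T\pm(k-1)/N$ differ by noninteger multiples of $1/N$.
Their limits are $\omega\pm cx$, and $2\omega\notin\mathbb Z$. Hence, for all but
finitely many $x$, Lemma \ref{lem:lln} applies to the three averages in $Q_T(x)$
and yields
\[
Q_T(x)\longrightarrow q(x):=E\langle Y_0,Y_h\rangle-\langle EY_0,EY_h\rangle
\quad\text{in }L^1 .
\]
Here $Y_l=\zeta_{l,-}\zeta_{l,-}^*-\zeta_{l,+}\zeta_{l,+}^*$ and
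$\zeta_{l,\pm}=A(U,\omega\pm cx)Z_{l,\pm}$ for $l=0,1$.

To compute $q$, consider $\zeta=MZ$ for a fixed matrix $M$, and let $F=MM^*$ have
eigenvalues $\mu_a$. Then $E\zeta\zeta^*=F$, and $\|\zeta\|^2$ is distributed as
a sum of independent exponential variables with means $\mu_a$. Therefore
\[
E\|\zeta\zeta^*-F\|^2=E\|\zeta\|^4-\|F\|^2
=\Big(\sum_a\mu_a\Big)^2+\sum_a\mu_a^2-\|F\|^2=(\tr F)^2 .
\]
Given $U$, the four matrices $\zeta_{l,\pm}\zeta_{l,\pm}^*$ are thus independent,
with means $f_\pm=f(U,\omega\pm cx)$ and variances $(\tr f_\pm)^2$. By the law of
total covariance,
\[
q(x)=E\|g(U,\omega-cx)-g(U,\omega+cx)\|^2
+(1-h)\,E\big[(\tr f_-)^2+(\tr f_+)^2\big],
\]
and so $\int_0^1q(x)\,dx=D(\omega)+(1-h)B(\omega)$. Lemma \ref{lem:approx} gives
$E|Q_T(x)|\le C$. By bounded convergence $\int_0^1E|Q_T(x)-q(x)|\,dx\to0$, which
proves \eqref{eq:main}.

For (a), it suffices to consider subsequences along which $\nu_T$ converges. The
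limit $\omega$ lies in $[c,1/2-c]$, at distance at least $c$ from every partition
point. Then $(\omega-c,\omega+c)$ lies in one band, so $D(\omega)=0$. For (b),
the frequencies $\omega_j-\lambda$ and $\omega_j+\lambda$ lie in bands $j$ and
$j+1$ for $0<\lambda<c$, so $D(\omega_j)=d_j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:count}}]
All maxima are over $C_N$. Define $D^\circ$ as $\widetilde D$, but with
$\widehat g_t(\theta)$ replaced by
$g_t^\circ(\theta)=J_t^\circ(\theta)J_t^\circ(\theta)^*-\int_0^1f(u,\theta)\,du$.
For $\omega\in C_N$, the frequencies $\omega\pm k/N$ all belong to the grid
$\{l/N:0\le l\le N/2\}$. Applying the Cauchy--Schwarz inequality, extending the
sums to the whole grid, and using the moment bounds of Lemma \ref{lem:approx}, we
get
\[
\big(E\max|\widetilde D-D^\circ|\big)^2\le
\frac CN\sum_{l=0}^{N-1}\frac1T\sum_tE\|\widehat g_t(l/N)-g_t^\circ(l/N)\|^2 .
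\]
The inner average is bounded. For $l=\lfloor xN\rfloor$ it tends to zero for all
but finitely many $x\in[0,1)$, by \eqref{eq:replace} and Lemma \ref{lem:lln} with
$m=1$. Hence $E\max|\widetilde D-D^\circ|\to0$.

By \eqref{eq:cov}, the vectors $\xi_t(l/N)$, $0\le l\le N/2$, are independent for
each $t$. Following a device of \citet{Hoeffding1963}, split the terms of
$D^\circ(\omega)$ into $2N$ classes according to $t$ modulo $N$ and the parity of
$k$. Each class has at most $\lceil T/N\rceil W\le2T$ terms, which are
independent and have bounded variances. The standard deviation of
$D^\circ(\omega)$ is therefore at most $CN\sqrt T/(TW)\le C/\sqrt T$. Summing the
variances over $C_N$ gives $E\max|D^\circ-ED^\circ|^2\le CN/T\to0$.

The function $D$ is continuous, by bounded convergence. So \eqref{eq:main},
applied along convergent subsequences of maximizers, gives
$\max|E\widetilde D-D|\to0$. Since
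$\max|ED^\circ-E\widetilde D|\le E\max|\widetilde D-D^\circ|$, these three limits
prove \eqref{eq:uniform}.

Under the further hypotheses, $(\omega-c,\omega+c)$ contains at most one
partition point. On $[c,1/2-c]$ the function $D$ therefore equals
\[
H(\omega)=\sum_{j=1}^Kd_j\big(1-|\omega-\omega_j|/c\big)_+ ,
\]
a sum of tent functions that are positive on disjoint intervals. By
\eqref{eq:uniform} and continuity, there is a deterministic sequence
$\epsilon_T\to0$ such that $\max|\widetilde D-H|\le\epsilon_T$ with probability
tending to one. We argue on this event, and all $o(1)$ bounds are deterministic.

Suppose inductively that the $r$ points recorded so far are within $o(1)$ of $r$
distinct partition points. The tents of these partition points are $o(1)$ on the
remaining candidates. Every other partition point is at distance at least
$2c-o(1)$ from the recorded points, so its nearest grid point is still a
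candidate. If $r<K$, let $d$ be the largest $d_j$ among these other points. The
next maximizer satisfies $\widetilde D(\omega^*)\ge d-o(1)$, so it is recorded.
It also satisfies $H(\omega^*)\ge d-o(1)$, so it lies within $o(1)$ of one of
these other points, and the induction continues. If $r=K$, then $\widetilde D$ is
$o(1)$ on all remaining candidates, and the search stops.
\end{proof}

\end{document}
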